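\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\df}{\mathrel{|\!\!\sim}}
\newcommand{\ndf}{\mathrel{|\!\!\not\sim}}
\def\I{\mathcal{I}}
\def\K{\mathcal{K}}
\def\P{\mathcal{P}}
\def\Sy{\mathcal{S}}
\def\T{\mathcal{T}}

\title{Syllogistic reasoning with imprecise probabilities:
three terms suffice up to a linear factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
We determine how much of coherence is captured by arguments with three terms.
Given $n\geq 3$ logically independent terms, we consider the conditional events
$B|A$ and $A|(A\vee B)$, where $A$ and $B$ are terms or negated terms. We prove
that an assessment on all of them which is coherent on every three terms agrees
with a coherent assessment up to a factor $48n$ in each probability, with the
same zeros and ones. The linear order is optimal. For interval constraints with
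rational endpoints, we give a polynomial-time algorithm which either refutes
g-coherence or finds a coherent assessment meeting the constraints up to this
factor. Unless $\mathrm{P}=\mathrm{NP}$, no such algorithm achieves
$n^{1-\delta}$ for a fixed $\delta>0$. Finally, for categorical defaults and
negated defaults with unnegated subjects, together with existential import
sentences, we show that eight rules and \emph{reductio} are complete for
p-entailment.
\end{abstract}

\section{Motivation and outline}
Probabilistic syllogisms are well understood as long as an argument has three
terms. Gilio, Pfeifer, and Sanfilippo \cite{gps15} computed the exact bounds on
$p(C|A)$ which follow from $p(C|B)$, $p(B|A)$, and the existential import premise
$p(A|(A\vee B))$ (Weak Transitivity). Rules for the Aristotelian figures
\cite{ps24} and for Weak Contraposition \cite{cps26} followed. A knowledge base,
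however, has many terms. For categorical sentences in classical logic, every
valid argument can be resolved into steps with at most three terms
\cite{corcoran72,smiley73}. The same strategy was proposed for imprecise
probabilities \cite{amarger91,dubois93}, but it is incomplete there. Indeed,
Lukasiewicz \cite{luk99} proved that tight deduction from bounds on conditional
probabilities between terms is NP-hard. He solved the case of trees and named
approximation as one of the remaining possibilities.

In this paper we determine the worst-case distance between three-term reasoning
and coherence. By three-term reasoning we mean imposing the coherence conditions
of all triples of terms simultaneously, with the existential import events
included. The distance is a factor linear in the number of terms. The result
covers arbitrary networks, upper and lower bounds, negated terms, and
conditioning events of probability zero.

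The closest earlier results concern unconditional probabilities and are stated
in the language of cuts and metrics. The three-term conditions are exact on
series-parallel networks \cite{padberg89}. In general they allow one to match the
probabilities of symmetric differences up to a factor $O(\log n)$
\cite{bourgain85,llr95}. Rounding methods for 2CNF deletion
\cite{kprt97,acmm05} bound the total weight of violated clauses from above.
Defaults and negated defaults together need more: each conditional probability
must be controlled from both sides, however small its conditioning event is. We
know of no earlier bound of this kind.

After fixing the language (Sect.~\ref{SEC:ASSESS}), we represent assessments
which are coherent on triples by sequences of local probabilities
(Sect.~\ref{SEC:LOCAL}). In Sect.~\ref{SEC:MAIN} we turn such an assessment into
a coherent one at the cost of a factor $48n$ (Theorem~\ref{THM:MAIN}), and we
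show that no fixed number of terms gives a better order
(Theorem~\ref{THM:SHARP}). We then derive an approximation algorithm and an
almost matching hardness result (Sect.~\ref{SEC:PROP}). For defaults and negated
defaults nothing is lost, and for the Aristotelian sentence types we give a
complete calculus (Sect.~\ref{SEC:DEF}).

\section{Imprecise assessments on syllogistic conditional events}
\label{SEC:ASSESS}
Throughout, $T_1,\ldots,T_n$, with $n\geq 3$, are logically independent events,
called \emph{terms}. A \emph{literal} is a term or a negated term. We identify
$\neg\neg A$ with $A$ and write $AB$ for $A\wedge B$. A \emph{constituent} is an
assignment of truth values to the terms. The family of \emph{syllogistic
conditional events} is
\[
\Sy=\{\,B|A,\;\; A|(A\vee B)\;:\; A,B \mbox{ literals}\,\}.
\]
It contains $A|(A\vee\neg A)$, whose probability we denote by $p(A)$. A
\emph{precise assessment} $\P$ on $\Sy$ gives a value $p(E|H)\in[0,1]$ to each
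member of $\Sy$. We always assume that $p(\neg B|A)=1-p(B|A)$.

A finite sequence $(\pi_0,\ldots,\pi_m)$ of probabilities on the constituents
\emph{represents} an assessment on a finite family if, for each $E|H$ in the
family, some $\pi_j(H)$ is positive and
\begin{equation}\label{EQ:REP}
p(E|H)=\frac{\pi_j(EH)}{\pi_j(H)}\quad
\mbox{for the least $j$ with }\pi_j(H)>0 .
\end{equation}
We use coherence only through its standard characterization
\cite{coletti02,biazzo00}: \emph{an assessment on a finite family of conditional
events is coherent if and only if some finite sequence of probabilities
represents it.} (Usually $\pi_j$ is required to be concentrated on the
conditioning events that are null under its predecessors. This is achieved by
restricting and normalizing, which does not affect (\ref{EQ:REP}).)

\begin{definition}
Let $3\leq k\leq n$. A precise assessment on $\Sy$ is \emph{$k$-coherent} if, for
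every set of $k$ terms, its restriction to the members of $\Sy$ built from these
terms is coherent.
\end{definition}

\begin{definition}
Let $c\geq 1$. Two precise assessments $\P,\P^*$ on $\Sy$ are \emph{$c$-close} if
\[
p(E|H)/c\;\leq\; p^*(E|H)\;\leq\; c\,p(E|H)\qquad\mbox{for every } E|H\in\Sy .
\]
\end{definition}
Since $\neg B|A\in\Sy$, closeness also controls the uncertainty $1-p(B|A)$.

Following \cite{gps15}, we call any set $\I$ of precise assessments an
\emph{imprecise assessment}, and we call it \emph{g-coherent} if it has a
coherent member. The \emph{relaxation} $\I^{[c]}$ consists of the precise
assessments that are $c$-close to a member of $\I$. A \emph{knowledge base} $\K$
is a finite list of constraints $p(E|H)\in J$, where $E|H\in\Sy$ and $J$ is an
open, half-open, or closed interval with rational endpoints. We denote by $\I_\K$
the set of precise assessments on $\Sy$ which satisfy $\K$.
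Table~\ref{TAB:RELAX} shows what typical constraints still guarantee after
relaxation.

\begin{table}[!ht]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}\hline
Sentence & Constraint & After relaxation\\ \hline
Every $A$ is $B$ & $p(B|A)=1$ & $p(B|A)=1$\\
Some $A$ is $B$ & $p(B|A)>0$ & $p(B|A)>0$\\
Almost all $A$ are $B$ & $p(B|A)\geq 1-\varepsilon$ & $p(B|A)\geq 1-c\varepsilon$\\
Many $A$ are $B$ & $p(B|A)\geq t$ & $p(B|A)\geq t/c$\\
Existential import & $p(A|(A\vee B))\geq t$ & $p(A|(A\vee B))\geq t/c$\\ \hline
\end{tabular}
\medskip
\caption{Syllogistic constraints and their relaxations by a factor $c$.}
\label{TAB:RELAX}
\end{table}

\begin{remark}\label{REM:IMPORT}
The import events $A|(A\vee B)$ are essential for our results. On the events
$B|A$ alone, with indices modulo $n$, put $p(T_j|T_i)=1$ for $j\in\{i,i+1\}$,
$p(T_j|T_i)=0$ otherwise, and $p(T_j|\neg T_i)=0$ for all $i,j$. The restriction
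to $T_1,\ldots,T_{n-1}$ is represented by the point masses whose sets of true
terms are $\emptyset,\{T_{n-1}\},\{T_{n-2},T_{n-1}\},\ldots,\{T_1,T_2\}$. By
symmetry, the assessment is coherent on every $n-1$ terms. Yet no coherent
assessment has the same zeros. Indeed, the first $\pi_j$ which is positive on
some $T_i$ would have $\pi_j(T_iT_{i+1})>0$, and so $p(T_i|T_{i+1})>0$.
\end{remark}

\section{Three-term coherence and local probabilities}
\label{SEC:LOCAL}
By a \emph{triple} we mean a set of three terms.

\begin{definition}
A \emph{local probability} $q$ consists of a probability $q^{\T}$ on the
constituents of each triple $\T$, such that these probabilities agree on events
which depend on at most two terms. We denote the common values by $q(A)$,
$q(AB)$, $q(A\vee B)$, and so on.
\end{definition}

\begin{remark}
For all literals $A,B,C$, a local probability satisfies
\begin{equation}\label{EQ:WT}
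q(A\neg C)\leq q(A\neg B)+q(B\neg C).
\end{equation}
Suppose that $q(A),q(B)>0$, and let $x,y,t,z$ be the probabilities of $C|B$,
$B|A$, $A|(A\vee B)$, $C|A$ under $q$. Then $q(B)/q(A)=y+(1-t)/t$, and
(\ref{EQ:WT}) reads $z\geq xy-(1-t)(1-x)/t$. This is the lower bound for Weak
Transitivity in \cite[Theorem~3]{gps15}. It is the only three-term property of
$q$ used in Sect.~\ref{SEC:MAIN}.
\end{remark}

For $E|H\in\Sy$, formula (\ref{EQ:REP}) also makes sense for a sequence of local
probabilities. The next result aligns the zero layers of different triples. The
ordering in its proof is the one which Lehmann and Magidor \cite{lm92} associate
with a rational consequence relation.

\begin{theorem}\label{THM:LOCAL}
A precise assessment $\P$ on $\Sy$ is $3$-coherent if and only if some finite
sequence of local probabilities represents it.
\end{theorem}
\begin{proof}
($\Leftarrow$) Restrict the sequence to a triple.

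($\Rightarrow$) For each triple $\T$, fix a sequence
$(\pi^{\T}_0,\pi^{\T}_1,\ldots)$ which represents the restriction of $\P$. For a
literal $A$ of $\T$, let $h_{\T}(A)$ be the least $h$ with $\pi^{\T}_h(A)>0$.
Write $A\succeq B$ if $p(A|(A\vee B))>0$. For literals of $\T$ this means
$h_{\T}(A)\leq h_{\T}(B)$. Any three literals belong to a common triple, so
$\succeq$ is a total preorder. Let $\Lambda_0,\ldots,\Lambda_m$ be its classes in
decreasing order. The class $\Lambda_0$ consists of the literals with $p(A)>0$.
In particular, it contains at least one literal of each term.

If $A,B$ are literals of $\T$ in the same class and $h=h_{\T}(A)$, then
\[
\frac{p(A|(A\vee B))}{p(B|(A\vee B))}=\frac{\pi^{\T}_h(A)}{\pi^{\T}_h(B)} .
\]
Hence, within a class, the ratio for $(A,C)$ is the product of the ratios for
$(A,B)$ and $(B,C)$. So there are weights $w(A)>0$ such that the displayed ratio
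is $w(A)/w(B)$.

We define one local probability $q_j$ for each class. Put $q_0^{\T}=\pi_0^{\T}$.
This is a local probability, because $\pi_0^{\T}(AB)=p(A)p(B|A)$ does not depend
on $\T$.

Now fix $j\geq 1$. Call a literal \emph{small} if it lies in
$\Lambda_j\cup\cdots\cup\Lambda_m$. Each term has at most one small literal, and
we call the term \emph{free} if it has none. Put $w_j=w$ on $\Lambda_j$ and
$w_j=0$ on the later classes. If $\T$ has no literal in $\Lambda_j$, let
$\sigma^{\T}=0$. Otherwise its literals in $\Lambda_j$ have a common index $h$,
and we let $\sigma^{\T}$ be the multiple of $\pi^{\T}_h$ which agrees with $w$ on
them. In both cases,
\begin{equation}\label{EQ:SIGMA}
\sigma^{\T}(AB)=w_j(A)\,p(B|A)\qquad
\mbox{for literals $A,B$ of $\T$ with $A$ small.}
\end{equation}
Choose $\eta>0$ such that every $\eta\sigma^{\T}$ has total mass at most $1/8$.
Put $q_j^{\T}=\eta\sigma^{\T}$ on the constituents of $\T$ in which some small
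literal is true. For each assignment of truth values to the free terms of $\T$,
exactly one constituent is left. Give it the mass which brings the total mass of
that assignment to $2^{-f}$, where $f$ is the number of free terms of $\T$. This
mass is nonnegative, so $q_j^{\T}$ is a probability.

These probabilities agree on pairs of terms. Two free terms are uniformly
distributed. If one of the two terms has a small literal $A$, and $B$ is a
literal of the other, then their joint distribution is determined by the masses
of $AB$, $A\neg B$, and $B$. The first two are fixed by (\ref{EQ:SIGMA}). The
third is $1/2$ if the term of $B$ is free, and is fixed by (\ref{EQ:SIGMA})
otherwise.

Finally, let $E|H\in\Sy$ be built from terms of $\T$, where $H$ is $A$ or
$A\vee B$. Let $\Lambda_j$ be the first class which contains a literal occurring
in $H$. Then $q_i(H)=0$ for $i<j$. On subevents of $H$, $q_j^{\T}$ is a positive
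multiple of the first $\pi^{\T}_h$ with $\pi^{\T}_h(H)>0$. Thus
$(q_0,\ldots,q_m)$ represents $\P$. \qed
\end{proof}

\section{From three-term coherence to coherence}
\label{SEC:MAIN}
Fix a local probability $q$, and write $q(B|A)=q(AB)/q(A)$ when $q(A)>0$. In this
section we construct a measure $\mu$ on the $2^n$ constituents such that, for all
literals $A,B$,
\begin{gather}
\frac{q(A)}{n}\;\leq\;\mu(A)\;\leq\;6\,q(A),\label{EQ:GOAL1}\\
\frac{q(B|A)}{48n}\;\leq\;\frac{\mu(AB)}{\mu(A)}\;\leq\;24n\,q(B|A)
\qquad\mbox{if } q(A)>0.\label{EQ:GOAL2}
\end{gather}
We repeatedly suppose a random literal and accept its plausible consequences. In
equilibrium this process satisfies the upper bound in (\ref{EQ:GOAL2}). One
further supposition, made at the scale of the previous one, gives the lower
bound. Balls of random radius are a standard tool for rounding metrics (e.g.,
\cite{ckr05}), and the process is a random walk of the type studied in
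\cite{bhr99}.

\paragraph{Revision by plausible consequences.}
For a literal $C$ and $0\leq r<q(C)/2$, put
\[
N(C,r)=\{A \mbox{ literal}: q(C\neg A)\leq r\}.
\]
This set contains $C$. It contains no pair $A,\neg A$, since
$q(C\neg A)+q(CA)=q(C)>2r$. For a set $N$ of literals without such a pair and a
constituent $\omega$, let $N*\omega$ be the constituent obtained from $\omega$ by
making the literals in $N$ true and leaving the other terms unchanged.

We say that $N$ \emph{exposes} $AB$ if either $A\in N$ and $\neg B\notin N$, or
$B\in N$ and $\neg A\notin N$. If $AB$ is true in $N*\omega$, then
$\neg A,\neg B\notin N$. Therefore:
\begin{quote}
$(*)$ If $AB$ is true in $N*\omega$ and $N$ does not expose $AB$, then none of
$A,\neg A,B,\neg B$ belongs to $N$, and $AB$ is true in $\omega$.
\end{quote}

Choose a literal $C$ with probability $q(C)/n$, then choose $r$ uniformly in
$[0,q(C)/2[$, and let $N=N(C,r)$. The pair $(C,r)$ has constant density $2/n$ on
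$\{(C,r):0\leq r<q(C)/2\}$. We denote probabilities in this experiment by $\Pr$.
With $x^+=\max\{x,0\}$ and sums taken over all $2n$ literals, we have
\[
a(A):=\Pr(A\in N)=\frac2n\sum_C\Big(\frac{q(C)}2-q(C\neg A)\Big)^+
=\frac1n\sum_C\big(q(CA)-q(C\neg A)\big)^+ .
\]
The last sum has the summand $q(A)$ for $C=A$, and $\sum_Cq(CA)=n\,q(A)$. Hence
\begin{equation}\label{EQ:A}
\frac{q(A)}n\leq a(A)\leq q(A),\qquad a(\neg A)-a(A)=1-2q(A).
\end{equation}
We have $A\in N$ and $\neg B\notin N$ exactly when $q(C\neg A)\leq r<q(CB)$. By
(\ref{EQ:WT}), this interval has length at most $q(AB)$. The same holds with $A$
and $B$ exchanged. Summing over $C$ gives
\begin{equation}\label{EQ:EXP}
\Pr(N\mbox{ exposes }AB)\leq \frac2n\cdot 2n\cdot 2q(AB)=8\,q(AB).
\end{equation}

\paragraph{The equilibrium.}
The transition $\omega\mapsto N*\omega$ defines a finite Markov chain. Let
$\beta$ be a stationary distribution. Draw $\omega$ from $\beta$, independently
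of $(C,r)$, and put $\omega'=N*\omega$. Then $\omega'$ also has distribution
$\beta$.

Fix $A$ and put $\tau=a(A)+a(\neg A)$. This is the probability that $N$ contains
$A$ or $\neg A$, and $1/n\leq\tau\leq1$ by (\ref{EQ:A}). Stationarity gives
$\beta(A)=a(A)+(1-\tau)\beta(A)$, that is,
\begin{equation}\label{EQ:BETA}
\beta(A)=a(A)/\tau .
\end{equation}
If $q(A)\leq 1/2$, then (\ref{EQ:A}) gives
$q(A)\tau-a(A)=(1-2q(A))(q(A)-a(A))\geq0$, so $\beta(A)\leq q(A)$. If
$q(A)>1/2$, then $\beta(A)\leq1<2q(A)$. In both cases
\begin{equation}\label{EQ:BETA1}
q(A)/n\;\leq\; a(A)\;\leq\;\beta(A)\;\leq\;2q(A).
\end{equation}
By $(*)$, (\ref{EQ:EXP}), and the independence of $N$ and $\omega$,
\[
\beta(AB)\leq 8q(AB)+(1-\tau)\beta(AB).
\]
For $q(A)>0$ we obtain
\begin{equation}\label{EQ:BETA2}
\beta(AB)\leq\frac{8q(AB)}{\tau}=\frac{8q(AB)\,\beta(A)}{a(A)}
\leq 8n\,\beta(A)\,q(B|A).
\end{equation}

\paragraph{The last revision.}
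Given $(\omega,C,r)$, choose independently a literal $D$, uniformly among the
$2n$ literals, and a number $s$, uniformly in $[0,q(C)/2[$. Note that the range
of $s$ is set by $C$ and not by $D$. Put $N'=N(D,s)$ if $s<q(D)/2$, and
$N'=\emptyset$ otherwise. Let $\gamma$ be the distribution of
$\omega''=N'*\omega'$, and define
\[
\mu=\beta+\gamma .
\]

\paragraph{Computation of the upper bounds.}
The density of $s$ is at most
$\sum_{C:\,q(C)>0}\frac{q(C)}n\cdot\frac2{q(C)}\leq4$. Hence the density of
$(D,s)$ is at most $2/n$, which is the density of $(C,r)$. It follows that
\[
\Pr(A\in N')\leq a(A),\qquad \Pr(N'\mbox{ exposes }AB)\leq 8q(AB).
\]
If $A$ is true in $\omega''$, then $A$ is true in $\omega'$ or $A\in N'$. So
$\gamma(A)\leq\beta(A)+a(A)\leq2\beta(A)$, and
\begin{equation}\label{EQ:MU}
\beta(A)\leq\mu(A)\leq3\beta(A).
\end{equation}
Together with (\ref{EQ:BETA1}), this proves (\ref{EQ:GOAL1}).

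Now let $q(A)>0$. By $(*)$, $\gamma(AB)\leq\beta(AB)+8q(AB)$. By
(\ref{EQ:BETA1}), $q(AB)\leq n\beta(A)q(B|A)$. Using (\ref{EQ:BETA2}) and
(\ref{EQ:MU}), we get
\[
\mu(AB)\leq2\beta(AB)+8q(AB)\leq 24n\,\beta(A)\,q(B|A)\leq24n\,\mu(A)\,q(B|A).
\]
This is the upper bound in (\ref{EQ:GOAL2}).

\paragraph{Computation of the lower bound.}
Let $q(A)>0$, and let $\mathcal{E}$ be the event that $A$ is true in $\omega'$
and $q(C)\leq4q(A)$. We first show that $\Pr(\mathcal{E})\geq\beta(A)/2$.

Suppose that $q(C)>4q(A)$. Then $q(C\neg A)\geq q(C)-q(A)>r$, so $A\notin N$.
Thus $A$ can be true in $\omega'$ only if it is true in $\omega$ and
$\neg A\notin N$. The latter requires $r<q(CA)<q(C)/4$, which has probability at
most $1/2$ given $C$. Since $\omega$ is independent of $(C,r)$,
\[
\Pr\big(A\mbox{ is true in }\omega'\mbox{ and }q(C)>4q(A)\big)\leq\beta(A)/2 .
\]
As $A$ is true in $\omega'$ with probability $\beta(A)$, the claim follows.

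Given any $(\omega,C,r)$ in $\mathcal{E}$, the probability that $D=B$ and
$s<q(AB)/2$ is
\[
\frac1{2n}\min\Big\{1,\frac{q(AB)}{q(C)}\Big\}\;\geq\;\frac{q(B|A)}{8n}.
\]
When this happens, $s<q(B)/2$, so $N'=N(B,s)$ contains $B$. It does not contain
$\neg A$, because $q(BA)>s$. Hence $AB$ is true in $\omega''$. By (\ref{EQ:MU}),
\[
\mu(AB)\geq\gamma(AB)\geq\frac{\beta(A)\,q(B|A)}{16n}
\geq\frac{\mu(A)\,q(B|A)}{48n}.
\]
This completes the proof of (\ref{EQ:GOAL1}) and (\ref{EQ:GOAL2}), from which we
now derive the main result.

\begin{theorem}\label{THM:MAIN}
Let $\Sy$ be the family of syllogistic conditional events on $n\geq3$ logically
independent terms, and let $\P$ be a $3$-coherent assessment on $\Sy$. Then there
is a coherent assessment $\P^*$ on $\Sy$ which is $48n$-close to $\P$. Moreover,
for every $E|H\in\Sy$, $p^*(E|H)=0$ iff $p(E|H)=0$, and $p^*(E|H)=1$ iff
$p(E|H)=1$.
\end{theorem}
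\begin{proof}
By Theorem~\ref{THM:LOCAL}, $\P$ is represented by local probabilities
$q_0,\ldots,q_m$. Let $\mu_j$ be the measure constructed above from $q_j$. The
mass of $A\vee B$ lies between the larger of the masses of $A$ and $B$ and twice
that number. So (\ref{EQ:GOAL1}) gives
\begin{equation}\label{EQ:OR}
\frac{q_j(A\vee B)}{2n}\leq\mu_j(A\vee B)\leq12\,q_j(A\vee B).
\end{equation}
Thus $\mu_j(H)>0$ iff $q_j(H)>0$, for each conditioning event $H$ of $\Sy$.
Therefore the probabilities $\mu_0/2,\ldots,\mu_m/2$ represent a coherent
assessment $\P^*$, and $p(E|H)$ and $p^*(E|H)$ are computed at the same
index~$j$.

For the events $B|A$, closeness follows from (\ref{EQ:GOAL2}). For the events
$A|(A\vee B)$, (\ref{EQ:GOAL1}) and (\ref{EQ:OR}) give the factor $12n$. Finally,
(\ref{EQ:GOAL1}) and (\ref{EQ:GOAL2}) show that $\mu_j(AB)=0$ iff $q_j(AB)=0$,
for all literals $A,B$. For $E|H\in\Sy$, both $EH$ and $\neg EH$ are conjunctions
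of at most two literals. So the zeros and the ones are preserved. \qed
\end{proof}

The order of the factor cannot be improved, even if triples are replaced by sets
of any fixed size.

\begin{theorem}\label{THM:SHARP}
For $3\leq k\leq n$, there is a $k$-coherent assessment on $\Sy$ which is not
$c$-close to any coherent assessment when $c<n/k$.
\end{theorem}
\begin{proof}
On each set of $k$ terms, take the uniform probability on the $k$ constituents
with exactly one true term. These probabilities agree on pairs and are positive
on all conditioning events. They define a $k$-coherent assessment with
$p(T_i)=1/k$ and $p(T_j|T_i)=0$ for $i\neq j$. Suppose that a $c$-close
assessment is represented by $(\pi_0,\pi_1,\ldots)$. Then $\pi_0(T_i)\geq1/(ck)$
and $\pi_0(T_iT_j)=0$ for $i\neq j$. Hence $n/(ck)\leq1$. \qed
\end{proof}

\section{Polysyllogisms: Propagation of probability bounds}
\label{SEC:PROP}
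Fix a conclusion $E|H\in\Sy$. For an imprecise assessment $\I$ on $\Sy$, let
$\Sigma(\I)$ be the set of values of $p(E|H)$ over the coherent members of $\I$.
Let $\Sigma_3(\I)$ be the corresponding set over the $3$-coherent members.
Clearly $\Sigma(\I)\subseteq\Sigma_3(\I)$, so bounds obtained by three-term
reasoning are sound. Applying Theorem~\ref{THM:MAIN} to each $3$-coherent member
of $\I$ gives a converse.

\begin{corollary}\label{COR:BOUNDS}
Let $c=48n$. If $\I$ has a $3$-coherent member, then $\I^{[c]}$ is g-coherent and
\[
\inf\Sigma_3(\I)\geq\frac1c\,\inf\Sigma(\I^{[c]}),\qquad
\sup\Sigma_3(\I)\leq c\,\sup\Sigma(\I^{[c]}).
\]
\end{corollary}

For instance, if coherence yields $p(B|A)\geq1-\varepsilon$ from the relaxed
premises, then three-term reasoning yields $p(B|A)\geq1-c\varepsilon$ from the
original ones. We next show that all of this is effective. The elimination of
layers in the proof follows the usual procedure for checking g-coherence
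\cite{biazzo00}.

\begin{theorem}\label{THM:ALG}
There is an algorithm which, given a knowledge base $\K$ on $n$ terms, decides
whether $\I_\K$ has a $3$-coherent member, in time polynomial in $n$ and the size
of $\K$. If there is none, $\I_\K$ is not g-coherent. Otherwise the algorithm
also outputs a coherent member of $\I_\K^{[48n]}$.
\end{theorem}
\begin{proof}
The nonnegative multiples of local probabilities form a polyhedral cone $Q$ with
a description of polynomial size. For a nonempty sublist $\K'$ of $\K$, call
$q\in Q$ \emph{suitable} if $q(H)>0$ for at least one constraint $p(E|H)\in J$ of
$\K'$, and $q(EH)/q(H)\in J$ for every constraint of $\K'$ with $q(H)>0$.

Start with $\K'=\K$. Find a suitable $q$, delete the constraints with $q(H)>0$,
and repeat. If $\I_\K$ has a $3$-coherent member, a suitable $q$ always exists:
in a representing sequence, take the first local probability which is positive on
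a conditioning event of $\K'$. Conversely, suppose that the list is exhausted.
Normalize the chosen elements of $Q$ and append the uniform local probability. By
Theorem~\ref{THM:LOCAL}, this sequence represents a $3$-coherent member of
$\I_\K$.

To find a suitable $q$, impose $u\,q(H)\leq q(EH)\leq v\,q(H)$ for every
constraint of $\K'$, where $u,v$ are the endpoints of $J$. If the inequality for
an endpoint not in $J$ holds with equality on the whole current cone, add the
equation $q(H)=0$. This removes no suitable $q$. Repeat until no new equation
arises, and take a relative interior point of the final cone. At this point all
inequalities for excluded endpoints are strict, except in constraints with
$q(H)=0$. The point is also positive on each $H$ on which some point of the cone
is positive. So it is suitable if any point is. All steps require only
polynomially many linear programs of polynomial size.

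It remains to compute the numbers $\mu(A)$ and $\mu(AB)$ of
Sect.~\ref{SEC:MAIN} from a rational $q$. Fix two terms. The effect of a revision
on them depends only on which of their four literals belong to the revising set.
The joint distribution of these data for $N$ and $N'$ is given by sums, over
$(C,D)$, of products of two interval lengths with rational weights. The values
$\beta(A)$ are given by (\ref{EQ:BETA}). For literals $A,B$ of the two terms,
stationarity gives a linear equation for $\beta(AB)$ in terms of $\beta(A)$ and
$\beta(B)$. In it, the coefficient of $\beta(AB)$ is the probability that $N$
contains one of the four literals, which is at least $1/n$. So we can compute the
joint distribution of the two terms under $\beta$, and then under $\gamma$, in
polynomial time. \qed
\end{proof}

By adding the negation of a proposed bound to $\K$, the same algorithm decides
whether three-term reasoning yields that bound. Unless
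$\mathrm{P}=\mathrm{NP}$, no efficient method has a substantially better
guarantee. To show this we adapt the colouring reduction of \cite{gkp88,luk99}.
We use Zuckerman's theorem \cite{zuckerman07}: for each $\varepsilon>0$, it is
NP-hard to approximate the chromatic number $\chi(G)$ of an $m$-vertex graph
within a factor $m^{1-\varepsilon}$.

\begin{theorem}\label{THM:HARD}
Let $0<\delta<1$ and $c=n^{1-\delta}$. Unless $\mathrm{P}=\mathrm{NP}$, no
polynomial-time algorithm accepts every $\K$ for which $\I_\K$ is g-coherent and
rejects every $\K$ for which $\I_\K^{[c]}$ is not g-coherent. This holds even if
all constraints concern events $B|A$ with unnegated terms $A,B$.
\end{theorem}
\begin{proof}
Let $G$ have the vertices $1,\ldots,m$, and put $n=m+1$. For $1\leq k\leq m$, let
$\K_k$ consist of $p(T_n|T_i)=1$ and $p(T_i|T_n)\geq1/k$ for each vertex $i$, and
$p(T_j|T_i)=0$ for each edge $ij$.

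Suppose that $G$ has a $k$-colouring. Choose a colour uniformly, and make $T_n$
and exactly the terms of that colour true. This probability, followed by the
uniform one, represents a coherent member of $\I_{\K_k}$.

Conversely, suppose that $\I_{\K_k}^{[c]}$ has a coherent member. In a
representing sequence, let $\pi$ be the first probability which is positive on
some term. Then $\pi(T_i\neg T_n)=0$ for all $i$, so $\pi(T_n)>0$. Under
$\pi(\cdot|T_n)$, the true vertex terms form an independent set which contains
each vertex with probability at least $1/(ck)$. After
$\lfloor ck\ln m\rfloor+1$ independent draws, the expected number of uncovered
vertices is less than $1$. Hence $\chi(G)\leq ck\ln m+1$.

The least $k$ for which the algorithm accepts $\K_k$ therefore satisfies
$k\leq\chi(G)\leq ck\ln m+1$. For large $m$, this approximates $\chi(G)$ within
$m^{1-\delta/2}$. \qed
\end{proof}

\section{Polysyllogisms involving (negated) defaults}
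\label{SEC:DEF}
As in \cite{gps15}, the \emph{default} $H\df E$ means $p(E|H)=1$, and the
\emph{negated default} $H\ndf E$ means $p(E|H)<1$. Equivalently, they mean
$p(\neg E|H)=0$ and $p(\neg E|H)>0$. We consider the sentences for which $E|H$ or
$\neg E|H$ belongs to $\Sy$. A finite list $\K$ of them is \emph{p-consistent} if
$\I_\K$ is g-coherent. In that case $\K$ \emph{p-entails} a sentence $\varphi$,
written $\K\models_p\varphi$, if every coherent member of $\I_\K$ satisfies
$\varphi$. These sentences depend only on zeros and ones, so
Theorem~\ref{THM:MAIN} applies without any loss.

\begin{corollary}\label{COR:DEF}
Such a list $\K$ is p-consistent iff some $3$-coherent assessment satisfies it.
In that case, $\K\models_p\varphi$ iff every $3$-coherent assessment which
satisfies $\K$ satisfies $\varphi$.
\end{corollary}

For the traditional sentence types, three-term reasoning can also be carried out
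step by step. In the rest of this section $A,B,C,D,X,Y$ are terms and $L,M$ are
literals. The \emph{Aristotelian sentences} are $A\df L$, $A\ndf L$, the import
sentence $A\vee B\ndf\neg A$, abbreviated $A\succeq B$, and its negation,
abbreviated $A\not\succeq B$. Note that $A\ndf\neg L$ reads ``some $A$ is $L$''.
Table~\ref{TAB:RULES} lists our rules, in which the letters need not be distinct.
Rules R7 and R8 are the Weak Transitivity patterns of
\cite[Theorems 4 and 5]{gps15}.

\begin{table}[!ht]
\centering
\begin{tabular}{l@{\quad}l@{\qquad}l@{\qquad}l}\hline
 & Premises & Conclusion & Name\\ \hline
R1 & none & $A\df A$ & Identity\\
R2 & $A\df L$ & $A\ndf\neg L$ & Subalternation\\
R3 & $A\ndf\neg B$ & $B\succeq A$ & Import\\
R4 & $A\not\succeq B$ & $B\succeq A$ & Totality\\
R5 & $A\succeq B,\;\;B\succeq C$ & $A\succeq C$ & Transitivity of import\\
R6 & $A\ndf\neg B,\;\;A\succeq B$ & $B\ndf\neg A$ & Conversion\\
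R7 & $B\df L,\;\;A\df B,\;\;A\succeq B$ & $A\df L$ & Barbara, Celarent\\
R8 & $B\df L,\;\;A\ndf\neg B,\;\;A\succeq B$ & $A\ndf\neg L$ & Darii, Ferio\\ \hline
\end{tabular}
\medskip
\caption{Rules for Aristotelian sentences.}
\label{TAB:RULES}
\end{table}

\begin{theorem}\label{THM:CALC}
A finite list $\K$ of Aristotelian sentences is p-consistent iff R1--R8 do not
derive from it both a sentence and its negation. Hence a p-consistent $\K$
p-entails an Aristotelian sentence $\varphi$ iff R1--R8 derive such a
contradiction from $\K$ and the negation of $\varphi$.
\end{theorem}
\begin{proof}
($\Rightarrow$) Take a sequence which represents a coherent assessment, and let
$h(A)$ be the least $j$ with $\pi_j(A)>0$. Then $A\succeq B$ means
$h(A)\leq h(B)$, and R1--R5 are immediate. The premises of each of R6--R8 imply
$h(A)=h(B)$, so they all refer to one probability $\pi$. Rule R6 follows from
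$\pi(AB)>0$. Rules R7 and R8 follow from
$\pi(A\neg L)\leq\pi(A\neg B)+\pi(B\neg L)$.

($\Leftarrow$) We use the classical canonical model (cf.\ \cite{corcoran72}) in
each layer. Replace $\K$ by its closure under the rules, and assume that it
contains no contradiction. Until the final verification, asserting a sentence
means that it belongs to $\K$. By R1--R3 and R5, $\succeq$ is a preorder on the
terms. List its classes as $\Gamma_0,\ldots,\Gamma_m$, so that $A\succeq B$
implies that the class of $A$ does not come after the class of $B$.

For each sentence $A\ndf\neg L$ with $A\in\Gamma_j$, we define a constituent. Put
$R=\{A,L\}$ if $L$ is a term in $\Gamma_j$, and $R=\{A\}$ otherwise. Make a term
$D$ true iff $D=L$ or $Y\df D$ for some $Y\in R$. This constituent has the
following properties.

(i) \emph{Every true term $D$ satisfies $D\succeq A$.} This follows from R2, R3,
and R5.

(ii) \emph{If $X\in R$ and $D$ is true, then $X\ndf\neg D$.} By R1, R2, and R6,
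we have $X\ndf\neg Y$ for all $Y\in R$. So R8 gives the claim if $Y\df D$ for
some $Y\in R$. Otherwise $D=L$ and, by R1, $L\notin R$. Then $X=A$, and the claim
is the given sentence.

(iii) \emph{$A$ and $L$ are true.} Only the case $L=\neg D$ needs an argument. In
this case, if $D$ were true we would have $A\df D$, which contradicts
$A\ndf\neg L$.

(iv) \emph{If $C\in\Gamma_j$ is true and $C\df M$, then $M$ is true.} We have
$X\df C$ for some $X\in R$; if $C=L$, take $X=L$. By R7, $X\df M$. If $M$ is a
term, it is true by definition. If $M=\neg D$, then $D$ is false by (ii).

Let $\pi_j$ be the uniform probability on the constituents defined for
$\Gamma_j$. By (i), it vanishes on the terms of later classes. By (iii), applied
to $A\ndf\neg A$, it is positive on every $A\in\Gamma_j$. Append the uniform
probability on all constituents to $(\pi_0,\ldots,\pi_m)$. The resulting sequence
represents a coherent assessment with $h(A)=j$ for $A\in\Gamma_j$.

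This assessment satisfies the sentences $A\ndf\neg L$ of $\K$ by (iii), the
sentences $C\df M$ by (iv), and the sentences $A\succeq B$ by the order of the
classes. If $A\not\succeq B$ is in $\K$, then $B\succeq A$ is in $\K$ by R4, and
$A\succeq B$ is not. Hence $h(B)<h(A)$, as required.

The last assertion holds because $\K\models_p\varphi$ iff $\K$ together with the
negation of $\varphi$ is not p-consistent. \qed
\end{proof}

\section{Concluding remarks}
The event $A|(A\vee B)$ was used in \cite{gps15} to make a single transitive
inference informative. Remark~\ref{REM:IMPORT} and Theorem~\ref{THM:MAIN} show
that it also has a global role. Without it, coherence on all proper subsets of
the terms gives no approximation to coherence at all. With it, coherence on
triples gives an approximation of the best possible order.

The factor $48n$ does not depend on the assessment. For a fixed number of terms,
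statements such as $p(\neg B|A)=O(\varepsilon^a)$ and
$p(B|A)=\Omega(\varepsilon^b)$ therefore have the same consequences of this form
under coherence and under $3$-coherence. The factor is thus most informative for
probabilities near $0$ or $1$. Our numerical results concern the simultaneous use
of all three-term conditions. We do not claim them for the weaker procedure which
narrows one interval at a time.

We have not optimized the constant: the best factor for triples lies between
$n/3$ and $48n$. We also leave open the order of the best factor for
$k$-coherence when $k$ grows with $n$.

\end{document}
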